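# Resource Allocation with Convex Cost Functions in Optimal Work and Logarithmic Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of distributing $N$ identical units among $n$ players so as to minimize a sum of convex costs given by evaluation oracles. Shi, Zhang and Qin solve it with $\mathcal O(n\log n\log N)$ operations. The best sequential worst-case bound, $\mathcal O(n\log(2+N/n))$, is due to Frederickson and Johnson and cannot be lowered. We give a deterministic algorithm that performs this optimal number of operations in only $\mathcal O(\log(n+N))$ parallel steps on an EREW PRAM, assuming that a cost function can be evaluated at several points at once. To our knowledge, earlier deterministic work-optimal algorithms in this model need order $\log n\cdot\log(2+N/n)$ steps or more. We also prove that no deterministic work-optimal algorithm without concurrent writes is asymptotically faster than ours.

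*Key words:* resource allocation; selection from sorted lists; parallel algorithms; expander graphs; complexity analysis

## 1 Introduction

Given positive integers $n$ and $N$ and convex functions $f_1,\dots,f_n$ on $[0,N]$, the resource allocation problem is

$$\min\sum_{i=1}^n f_i(x_i),\quad\text{s.t.}\quad\sum_{i=1}^n x_i=N,\quad x_i\in\mathbb Z_{\ge0}.\tag{1}$$

It arises, for example, when a warehouse divides a shipment among retailers with newsvendor costs [17]. Solving it amounts to selecting the $N$ smallest entries from $n$ sorted lists of marginal costs.

The greedy method of Gross [9] needs $\mathcal O(n+N\log n)$ operations. Galil and Megiddo [8] obtained $\mathcal O(n\log^2N)$, and the main theorem of Shi, Zhang and Qin [17] gives $\mathcal O(n\log n\log N)$. A stronger bound was already available: Frederickson and Johnson [5] achieved $\mathcal O(n\log(2+N/n))$ and proved it optimal in the comparison model (see also Hochbaum [12]). Kaplan et al. [15] later simplified this result and made it output-sensitive. The order of the worst-case operation count is therefore settled.

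What remains is the question of how many of these operations must be performed one after another. Parallel selection from sorted lists was studied by Hayashi, Nakano and Olariu [11]. Recently, Diakonikolas and Kornowski [4] used a solver for allocation problems of this kind with $\mathcal O(n\log^2(nN))$ work and polylogarithmic depth. The standard work-optimal method halves a block size about $\log(N/n)$ times and makes a global selection after each halving. Without concurrent writes, each selection takes $\Omega(\log n)$ steps. We know of no deterministic work-optimal algorithm in that setting that avoids the resulting product $\log n\cdot\log(N/n)$.

Our contribution is to replace this product by a sum. **We solve (1) deterministically with $\mathcal O(n\log(2+N/n))$ work in $\mathcal O(\log(n+N))$ time on an EREW PRAM** (Theorem 2). Both bounds are tight, the second among deterministic work-optimal algorithms without concurrent writes (Theorem 3). For $N=n^2$, the time falls from order $\log^2n$ to order $\log n$. Run sequentially, the algorithm improves on [17] and matches [5]; the gain over [5] is in parallel time. The hidden constants are very large, and we make no claim of practical speed.

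The idea is to spend only constant time on each halving and to accept that a few blocks are discarded wrongly. The discarded blocks are audited in the background. A mistake doubles in importance with every later halving, but the audit removes mistakes faster than that, at linear cost per phase.

Several ingredients come from earlier work. Splitting blocks and discarding them by their extreme entries is the method of Frederickson and Johnson [6]. Near-sorting with expanders, and repairing its errors while the computation continues, are ideas of Ajtai, Komlós and Szemerédi [1]. Our near-sorter follows the sort-and-redistribute pattern of Leighton's columnsort [16].

Section 2 presents the naive parallel algorithm. Section 3 develops the audit, and Section 4 uses it to prove the main theorem. Section 5 gives the lower bounds, and Section 6 concludes.

Throughout, we use the deterministic exclusive-read exclusive-write (EREW) PRAM. *Time* is the number of parallel steps and *work* is the total number of operations [14]. An operation is an evaluation of a marginal cost, a comparison, a memory access, or arithmetic on $\mathcal O(\log(n+N))$-bit integers. Different marginal costs of one player may be evaluated in the same step, like different cells of a table. Logarithms are binary unless indicated. We use the following results on $M\ge2$ items.

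- Broadcasting, prefix sums (also segmented) and maxima take $\mathcal O(\log M)$ time and $\mathcal O(M)$ work [14].
- Selecting the item of a given rank takes $\mathcal O(\log M)$ time and $\mathcal O(M)$ work (Han [10]).
- Sorting takes $\mathcal O(\log M)$ time with $\mathcal O(M)$ processors (Cole [2]).

## 2 Naive Algorithm

Let $g_i(x)=f_i(x)-f_i(x-1)$ for $1\le x\le N$, and let $g_i(x)=\infty$ for $x>N$. The *entries* of player $i$ are the triples $(g_i(x),i,x)$, compared lexicographically. All entries are distinct, and by convexity those of each player form an increasing list.

The $N$ smallest entries form prefixes of these lists, of lengths $x_1^*,\dots,x_n^*$. Every allocation costs $\sum_i f_i(0)$ plus the sum of $N$ marginal costs, so $x^*$ is optimal.

We first consider lists of equal length.

> **Selection problem.** Given $m$ sorted lists, each of length $H=2^h$, with all entries distinct, and an integer $1\le k\le mH$, find the $k$-th smallest entry $\lambda$ and the number of entries $\le\lambda$ in each list.

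It suffices to find $\lambda$. A broadcast and one binary search per list then give the counts in $\mathcal O(\log(2mH))$ time and $\mathcal O(m(h+1))$ work.

We use two dummy symbols, $\bot$ and $\top$, which lie below and above all entries. An entry or dummy is *small* if it is at most $\lambda$, and *large* otherwise. Whenever we sort or select, ties are broken by array position.

A *piece* is a run of consecutive entries of one list. It is stored in constant space, together with its first and last entries. A piece is *small* if its last entry is small, *large* if its first entry is large, and *mixed* otherwise. A piece can be halved in constant time.

Let $q$ be the least power of $4$ greater than $m$. Add one artificial list of length $(16q-m)H$, consisting of $8qH-k$ copies of $\bot$ followed by copies of $\top$. Cutting all lists into pieces of length $H$ gives an array of $16q$ pieces, called the *pool*. Exactly half of its entries are small. However the pieces are later subdivided, each list has at most one mixed piece. Hence

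$$\text{at most } m+1\le q \text{ pieces are mixed at any time.}\tag{2}$$

The naive algorithm has $h$ phases. Each phase accepts the $4q$ pieces with the smallest last entries, rejects the $4q$ pieces with the largest first entries, and halves the other $8q$ pieces to form the next pool. This is the scheme of [6], adapted to lists.

**Proposition 1.** *The naive algorithm solves the selection problem with $\mathcal O(m(h+1))$ work in $\mathcal O((h+1)\log(2m))$ time.*

*Proof.* If half of the entries in the pool are small, then by (2) it has at least $7q$ small pieces and at least $7q$ large pieces. So all accepted pieces are small, all rejected pieces are large, and half of the next pool is again small.

After $h$ phases the pool consists of single entries. Then $\lambda$ is the maximum of its lower median and the last entries of the accepted pieces. Each phase needs a constant number of selections and prefix sums on $\mathcal O(q)$ items. □

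## 3 Audit Algorithm

We will replace the exact selections by an approximate procedure whose time depends only on its accuracy.

**Lemma 1.** *Let $M=c\,4^j$ with integers $1\le c\le16$ and $j\ge0$, and let $t\ge1$ be an integer. An array of $M$ keys can be permuted in $\mathcal O(t)$ time with $\mathcal O(M)$ processors so that, for every $k$, at most $2^{-t}M$ of the $k$ smallest keys lie outside the first $k$ positions.*

We call this *near-sorting with accuracy $t$*. By counting, at most $2^{-t}M$ of the keys in the first $k$ positions are not among the $k$ smallest. Replacing $k$ by $M-k$ gives the same two guarantees for the largest keys and the last positions.

*Proof of Lemma 1.* Put $\ell=6(t+2)$, $Q=8^\ell$ and $B=cQ^2$. If $M\le B$, sort the array. Otherwise $V=M/B$ is a power of $4$, say $V=\nu^2$. Consider the following eight permutations of $(\mathbb Z/\nu\mathbb Z)^2$, which send $(\alpha,\beta)$ to

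$$(\alpha\pm2\beta,\beta),\quad(\alpha\pm(2\beta+1),\beta),\quad(\alpha,\beta\pm2\alpha),\quad(\alpha,\beta\pm(2\alpha+1)).$$

The average $P$ of their permutation matrices is symmetric. By the Gabber–Galil bound for the Margulis expander ([7]; see [13, Theorem 8.2]), we have $\|P\psi\|_2\le\rho\|\psi\|_2$ for every $\psi$ of mean zero, where $\rho=5\sqrt2/8$. Note that $\rho^6<1/2$.

For $0\le w<Q$, let $\pi_w$ be the composition of the $\ell$ permutations named by the base-$8$ digits of $w$. Divide the array into $V$ groups of size $B$, indexed both by $(\mathbb Z/\nu\mathbb Z)^2$ and by $0,\dots,V-1$. Counting ranks and positions from zero, do the following.

1. Sort each group.
2. Send the key of rank $r$ in group $v$ to slot $r$ of group $\pi_{r\bmod Q}(v)$.
3. Sort each group again.
4. Send the key of rank $r$ in group $u$ to position $rV+u$.

Steps 2 and 4 are permutations, so they cause no access conflicts. The total time is $\mathcal O(\log B+\ell)=\mathcal O(t)$.

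Let $S$ be the set of the $k$ smallest keys, and let $\varphi(v)$ be the initial fraction of group $v$ that belongs to $S$. The mean of $\varphi$ is $p=k/M$. After Step 1, the members of $S$ occupy the lowest ranks of each group. The number of them in group $v$ with rank congruent to $w$ modulo $Q$ is therefore within $1$ of $B\varphi(v)/Q$. After Step 2, the number in group $u$ is within $Q$ of

$$\frac BQ\sum_{w=0}^{Q-1}\varphi\big(\pi_w^{-1}(u)\big)=B\,(P^\ell\varphi)(u).$$

The first $k$ output positions contain the $\lfloor k/V\rfloor\ge pB-1$ smallest keys of every group. By the Cauchy–Schwarz inequality and $\|\varphi-p\|_2\le\sqrt V$, the number of members of $S$ outside these positions is at most

$$\sum_u\Big(B\,\big|(P^\ell\varphi)(u)-p\big|+Q+1\Big)\le M\Big(\rho^\ell+\frac2Q\Big)\le3\rho^\ell M\le2^{-t}M.\qquad\square$$

A *bag* is an array of $5q$ pieces of equal length. In a *lower bag*, a piece that is not small is an *error*. In an *upper bag*, a piece that is not large is an error. The algorithm cannot recognize errors, because it does not know $\lambda$. The audit therefore removes a few suspect pieces at a time.

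Define

$$b_j=\big\lfloor q\,2^{-2^{j+3}}\big\rfloor\quad(j\ge0),\qquad z_j=4^j\,2^{2^j}\,b_{j-1}\quad(j\ge1).$$

Let $J$ be the least index with $b_J=0$. Then $2^J=\mathcal O(\log q)$. Since $2^j\ge2j$, we also have

$$z_j\le q\,2^{2j-3\cdot2^j}\le q\,16^{-j}.\tag{3}$$

The audit of a lower bag consists of levels $j=1,\dots,J$, performed in order.

**Level $j$.** View the bag as $5q/4^j$ *bundles* of $4^j$ consecutive slots. The key of a bundle is the largest last entry of its pieces. Near-sort the records (key, bundle index) with accuracy $2^{j+3}+3$, leaving the pieces in place. Then *recall* the bundles whose records land in the last $b_{j-1}$ positions: take out their pieces, and refill each slot with a new piece of the same length made of copies of $\bot$.

For $j\le J$ we have $b_{j-1}\ge1$, so (3) gives $4^j\le4^jb_{j-1}\le q$. Thus Lemma 1 applies and there are enough bundles. An upper bag is audited symmetrically, using smallest first entries, first positions and $\top$.

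**Lemma 2.** *Level $j$ recalls exactly $4^jb_{j-1}$ pieces and takes $\mathcal O(2^j)$ time with $\mathcal O(q/4^j)$ processors. The whole audit takes $\mathcal O(q)$ work. If the bag starts with at most $b_0$ errors, then it has at most $b_j$ errors after level $j$, and hence none at the end.*

*Proof.* Consider a lower bag. Each bundle key is the maximum of four keys from the preceding level, where a recalled bundle has its key reset to $\bot$. At level $1$ we use the last entries of the pieces. A recall is announced to the slots of a bundle in $\mathcal O(j)$ time, and by (3) at most $q/16^j$ slots are involved. Together with Lemma 1, this gives the bounds for level $j$. The total work is $\sum_j\mathcal O(q/2^j)=\mathcal O(q)$.

A bundle contains an error exactly when its key is large. By induction there are at most $b_{j-1}$ such bundles, so their keys are among the $b_{j-1}$ largest. By Lemma 1, those that escape recall contain at most

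$$4^j\cdot2^{-2^{j+3}-3}\cdot\frac{5q}{4^j}\le q\,2^{-2^{j+3}}$$

pieces. The new dummy pieces are not errors, so at most $b_j$ errors remain. □

### 3.1 A Simple Example

In the next section, the pieces recalled at level $j$ return to the pool $2^j$ phases after they left it. They have missed $2^j$ halvings, so each is cut into $2^{2^j}$ parts, and together they occupy $z_j$ slots. For $q=2^{32}$, a bag starts with at most $2^{24}$ errors and is audited as follows.

| Level | Delay in phases | Pieces recalled | Pool slots needed | Errors left, at most |
|---|---|---|---|---|
| 1 | 2 | $2^{26}$ | $2^{28}$ | $2^{16}$ |
| 2 | 4 | $2^{20}$ | $2^{24}$ | $1$ |
| 3 | 8 | $2^{6}$ | $2^{14}$ | $0$ |

The pool has $2^{36}$ slots, so the returning pieces take up very little of it.

## 4 Pipelined Multi-Phase Algorithm

We first solve the selection problem and then reduce (1) to it.

**Special Case: Lists of Equal Length.** Algorithm 1 starts from the pool of Section 2. At the start of phase $r$, the pool has $16q$ pieces of length $s_r=H/2^r$.

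---

**Algorithm 1** Pipelined Multi-Phase Algorithm

For $r=0,\dots,h-1$, perform Steps 1–5.

1. Near-sort the pool by last entries with accuracy $12$. Move the first $5q$ pieces to a new lower bag $L_r$.
2. Near-sort the other $11q$ pieces by first entries with accuracy $12$. Move the last $5q$ pieces to a new upper bag $U_r$.
3. Halve the remaining $6q$ pieces.
4. For each $j\in\{1,\dots,J\}$ with $r'=r+1-2^j\ge0$, apply level $j$ to $L_{r'}$ and $U_{r'}$. Cut the recalled pieces to length $s_{r+1}$, and add the resulting $2z_j$ pieces to the pool.
5. Fill the pool up to $16q$ pieces with equally many new $\bot$-pieces and $\top$-pieces of length $s_{r+1}$.

Then finish as follows.

6. Complete all outstanding audit levels. Cut the recalled pieces into single entries and add them to the pool.
7. Return the maximum of the lower median of the pool and the last entries of all pieces in lower bags.

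---

Step 5 is possible because, by (3), Step 4 adds an even number of pieces, at most $2q/15$, to the $12q$ from Step 3.

New dummy pieces, whether in bags or in the pool, are always created in pairs of equal length, one of each kind. Consequently, the following holds after every step.

> **Balance.** The pool and the bags together contain equally many small and large entries. The lower bags contain as many entries as the upper bags.

**Lemma 3.** *Every bag has at most $b_0$ errors when it is created.*

*Proof.* We use induction on the phase. At the start of phase $r$, consider a bag created in phase $r-a$, where $a\ge1$, and put $j=\lfloor\log a\rfloor$. The bag has passed levels $1,\dots,\min(j,J)$. By Lemma 2 it has at most $b_j\le q\,2^{-4a}$ errors, and each has length $2^as_r$.

Let $A$ be the number of large entries in lower bags, and let $A'$ be the number of small entries in upper bags. Summing over the ages $a$ gives

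$$A,\ A'\ \le\ q\,s_r\sum_{a\ge1}2^{-3a}=\frac{q\,s_r}{7}.$$

By balance, the pool has exactly $8qs_r+A-A'$ small entries. So it has at least $7qs_r$ entries of each kind. By (2), it has at least $6q$ small pieces and at least $6q$ large pieces.

The $5q$ pieces with the smallest last entries are therefore small. By Lemma 1, the bag $L_r$ receives at most $\lfloor2^{-12}\cdot16q\rfloor=b_0$ errors. Since $b_0\le q$, at least $5q$ large pieces remain for Step 2, and the same argument applies to $U_r$. □

By Lemmas 2 and 3, no bag has an error after Step 6. By balance, exactly half of the final pool is small, so its lower median is its largest small entry. All other small entries lie in lower bags, which now contain nothing large. Hence Step 7 returns $\lambda$.

We next schedule the computation. Steps 1, 2, 3 and 5 take constant time with $\mathcal O(q)$ processors. Step 4 can be prepared in advance, because the audit of a bag depends only on that bag. We run level $j$ on $L_{r'}$ and $U_{r'}$, using separate processors, during the $2^{j-1}$ phases

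$$r'+2^{j-1},\ \dots,\ r'+2^j-1.$$

This window opens after the bags have been created and level $j-1$ has ended. It closes when Step 4 needs the result.

Level $j$ takes $\mathcal O(2^j)$ time. So does cutting its recalled pieces by repeated halving, with $\mathcal O(z_j)$ processors. Both tasks fit in the window if every phase is given a sufficiently large constant number of steps. At most $2^j$ bags are at level $j$ at any moment, so the audits together use $\sum_j2^j\,\mathcal O(q/4^j)=\mathcal O(q)$ processors.

The numbers $z_j$ do not depend on the entries. Each level therefore writes to its own fixed range of pool slots, and no phase has to count or compact anything. The timetable and these ranges depend only on $q$ and $h$, and are distributed once in $\mathcal O(\log q)$ time and $\mathcal O(q)$ work. The pieces are disjoint, so no entry is read by two processors at once. Thus the $h$ phases take $\mathcal O(h)$ time, and the phases and all audits take $\mathcal O(qh)$ work.

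In Step 6 the audits continue on the same timetable for $\mathcal O(2^J)=\mathcal O(\log q)$ steps. Level $j$ is outstanding for fewer than $2^j$ pairs of bags. Their pieces have length less than $2^{2^j}$, so each of these bags contributes at most $z_j$ entries at that level. By (3), the final pool has at most

$$16q+2\sum_{j\ge1}2^jz_j\le17q$$

entries. Gathering them and finding the median takes $\mathcal O(\log q)$ time and $\mathcal O(q)$ work. The maximum in Step 7 takes $\mathcal O(h+\log q)$ time and $\mathcal O(q(h+1))$ work. Since $q\le4m$, we have proved the following.

**Theorem 1.** *The selection problem for $m$ sorted lists of length $H=2^h$ can be solved deterministically on an EREW PRAM with $\mathcal O(m)$ processors, in $\mathcal O(\log(2mH))$ time and $\mathcal O(m\log(2H))$ work.*

**General Case: Problem (1).** Applying Theorem 1 directly to (1) would cost $\mathcal O(n\log(2N))$ work. To reach the optimal bound for all $n$ and $N$, we first shorten the lists.

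From now on, *small* means among the $N$ smallest entries of (1), and all other entries are *large*. Let $s\ge1$ be the least power of $2$ with $s\ge N/n$. The entries at positions $s,2s,3s,\dots$ of a list are its *block ends*. Player $i$ has $\lfloor x_i^*/s\rfloor$ small block ends, so at most $n$ block ends are small in total.

**Lemma 4.** *Integers $c_i\ge\lfloor x_i^*/s\rfloor$ with $\sum_ic_i=\mathcal O(n)$ can be computed in $\mathcal O(\log(2n))$ time and $\mathcal O(n)$ work.*

*Proof.* As in [5], we probe fewer and fewer lists at greater and greater depths. We use the following sequential result ([5]; [15, Section 4.2]): for $R\ge2K$, the $R$ smallest entries of $K$ sorted lists can be found, in the form of prefix lengths, with $\mathcal O(K\log(R/K))$ operations.

If $n$ is below a suitable constant, take $c_i=n$. Otherwise let $K=\lceil\log_4\log n\rceil$, and let $G$ be the least power of $4$ with $GK\ge n$. Then $G\ge4^K$ and $GK<4n$. Add players whose marginal costs are all $\infty$, and form $G$ *teams* of $K$ players each.

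Let $S_0$ be the array of all teams. For $k=0,\dots,K-1$, do the following.

- Each team in $S_k$ uses one processor to find its $4^{k+2}K$ smallest block ends. The largest of them is the team's $k$-th *quote*, and has *weight* $4^{k+2}$.
- Near-sort $S_k$ by these quotes with accuracy $2K$, and let $S_{k+1}$ be the first quarter.

Since $|S_k|=G/4^k$, this takes $\mathcal O(K^3)=\mathcal O(\log n)$ time and $\sum_k\mathcal O\big(GK(k+1)/4^k\big)=\mathcal O(n)$ work.

The quotes have total weight $16GK$. Copy each quote as many times as its weight, and select the $2G$-th smallest item $\theta$ of this multiset. This takes $\mathcal O(\log n)$ time and $\mathcal O(n)$ work. Call a quote *low* if it is less than $\theta$. The low quotes have total weight less than $2G$.

We claim that $\theta$ is large. Suppose that the last small quote of a team is its $k$-th. Then the team has at least $4^{k+2}K$ small block ends, and its small quotes weigh at most $\frac43\,4^{k+2}$. So all small quotes together weigh at most $\frac43\,n/K<2G$, which proves the claim. In particular, every quote that is not low is large.

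Consider a team that has a quote that is not low. Use the prefix lengths found with its first such quote as the numbers $c_i$. These prefixes contain all its small block ends. Their total length is either $16K$, or $4K$ times the weight of the preceding quote, which is low. Over all such teams, the $c_i$ sum to at most $16GK+8GK=\mathcal O(n)$.

It remains to treat the teams whose quotes are all low. At stage $k$, fewer than $2G/4^{k+2}<|S_{k+1}|$ quotes are low, and they are the smallest quotes of that stage. By Lemma 1, at most $4^{-K}|S_k|$ of their teams fail to enter $S_{k+1}$. The number of teams whose quotes are all low is thus at most

$$|S_K|+4^{-K}\sum_{k<K}|S_k|\le3G/4^K.$$

These teams contain $\mathcal O(n/\log n)$ players. If there are any, gather them by prefix sums. Apply Theorem 1 with rank $n$ to the first $2^{\lceil\log n\rceil}$ block ends of each. This takes $\mathcal O(\log n)$ time and $\mathcal O(n)$ work. The selected prefixes have total length $n$ and contain all small block ends of these players, so their lengths serve as the remaining $c_i$. □

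Lemma 4 gives $x_i^*<(c_i+1)s$. Using prefix sums, cut the first $(c_i+1)s$ entries of each player $i$ into $c_i+1$ lists of length $s$, each described by its player and starting position. These $\mathcal O(n)$ lists contain all $N$ small entries.

Apply Theorem 1 to them with $k=N$, and add up the counts belonging to each player. The result is $x^*$. The time is $\mathcal O(\log(2ns))$ and the work is $\mathcal O(n\log(2s))$. Since $s\le\max(1,2N/n)$, this proves our main result.

**Theorem 2.** *For all positive integers $n$ and $N$, problem (1) can be solved deterministically on an EREW PRAM, with the oracle access of Section 1 and $\mathcal O(n)$ processors, in*

$$\mathcal O\big(\log(n+N)\big)\ \text{time}\qquad\text{and}\qquad\mathcal O\big(n\log(2+N/n)\big)\ \text{work}.$$

## 5 Lower Bounds

The work bound below is classical for comparison algorithms [5, 12]. We use a standard interval adversary, which also bounds the time and lets the algorithm see the values of the $f_i$. A marginal cost counts as two such values.

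**Theorem 3.** *Let $n\ge2$. Suppose that a deterministic algorithm solves (1) for all real-valued convex costs, and accesses them only by evaluation at integer points. Suppose that it makes at most $W$ evaluations and takes at most $T$ parallel steps.*

*(a) If $N\ge4n$, then $W=\Omega(n\log(N/n))$ and $WT=\Omega(n\log^2(N/n))$.*

*(b) If the algorithm runs on a PRAM without concurrent writes, then $T=\Omega(\log n)$.*

*Proof.* (a) Put $H=\lfloor N/n\rfloor\ge4$ and $f_n=0$. For each $i<n$, the adversary maintains a convex piecewise linear function $f_i$. Its minimizers form an interval $[a,b]\subseteq[0,H]$ with integer ends, and no point of $(a,b)$ has been queried. Initially $f_i(x)=\max(x-H,0)$. Player $n$ can absorb any remainder, so an allocation is optimal exactly when $x_i$ minimizes $f_i$ for every $i<n$.

Suppose that a step makes $k\ge1$ queries to $f_i$ while $b-a\ge3$. There is an interval $[a',b']\subseteq[a+1,b-1]$ with integer ends and no query in its interior such that

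$$b'-a'\ge\frac{b-a-2}{k+1}\ge\frac{b-a}{3(k+1)}\ge(b-a)\,e^{-2\sqrt k}.$$

Let $\psi$ be the trapezoidal function that vanishes outside $(a,b)$ and equals $1$ on $[a',b']$. The adversary replaces $f_i$ by $f_i-\varepsilon\psi$ and then answers the queries. For sufficiently small $\varepsilon>0$, the new function is convex, agrees with all earlier answers, and is minimized exactly on $[a',b']$. Once $b-a<3$, the function is left unchanged.

At termination, $b-a<3$ must hold for every $i<n$. Otherwise, subtracting a shallow tent function could make either $a+1$ or $a+2$ the unique minimizer without changing any answer.

Let $k_{i,\tau}$ be the number of queries to $f_i$ in step $\tau$, and let $W_i=\sum_\tau k_{i,\tau}$. We have shown that

$$\sum_{\tau=1}^T\sqrt{k_{i,\tau}}\ \ge\ \tfrac12\ln(H/3).$$

The left side is at most $W_i$, and by the Cauchy–Schwarz inequality it is also at most $\sqrt{TW_i}$. Summing the resulting bounds on $W_i$ over $i<n$ proves (a).

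(b) Given bits $y_1,\dots,y_{n-1}$, set $f_i(x)=2(1-y_i)x$ for $i<n$, and $f_n(x)=x$. Every optimal allocation has $x_n=N$ if all bits are zero, and $x_n=0$ otherwise. So the algorithm computes the OR of $n-1$ bits. By the theorem of Cook, Dwork and Reischuk [3], this takes $\Omega(\log n)$ steps without concurrent writes, even with concurrent reads and any number of processors. □

Writing the output already takes $\Omega(n)$ work, so the work in Theorem 2 is optimal for all $N$ and all $n\ge2$. For any deterministic algorithm with that work and no concurrent writes, parts (a) and (b) together give $T=\Omega(\log(n+N))$.

## 6 Conclusion

The resource allocation problem with convex costs can be solved deterministically on an EREW PRAM with optimal work in $\mathcal O(\log(n+N))$ time. No deterministic work-optimal algorithm in this model is asymptotically faster. The saving comes from letting each phase proceed on approximate information while earlier phases are still being corrected.

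Two questions remain. One is whether the same bounds can be reached with moderate constants. The other is whether logarithmic time is compatible with the output-sensitive work $\mathcal O\big(n+\sum_i\log(1+x_i^*)\big)$ of Kaplan et al. [15], which our algorithm does not achieve.
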